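# Worst-case window sizes for diluted concept drift: linear, quadratic and cubic laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A drift that affects a small part of a data stream is diluted by the part that stays stable. This paper determines how much data such dilution can cost. We consider two windows of independent instances, and detectors that control false alarms under every unchanged distribution. Take any class of drifts that is detectable with windows of size $m$, and mix it with a stable background so that it carries weight $a\le 1/2$. If the background is an unknown mixture of the old and new concepts, windows of size $O(m/a^2)$ suffice. If the background is arbitrary but known, together with its weight, $O(m^2/a^2)$ suffice. If it is arbitrary and unknown, $O(m^3a^{-2}\log(1/a))$ suffice. For $m\ge96$, each bound is optimal up to an absolute constant in the worst case over drift classes. In the same range, for a drift confined to an unknown region from a family of VC dimension $v\ge2$, the worst-case window size has order
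$$\frac ma\,\min\Big\{v\log\frac ma,\ \frac{m^2}{a}\log\frac1a\Big\}.$$
The cost of not knowing the region therefore stops growing once the regions are complex enough. The upper bounds assume nothing about dimension, densities or the form of the original detector. The results concern sample size, not running time.

**Keywords:** concept drift, regional drift, two-sample testing, sample complexity, reverse hypercontractivity

## 1. Introduction

A model trained on a data stream becomes unreliable when the distribution of the stream changes. Distribution-based drift detectors look for such a change by comparing a reference window with a recent window [8, 14, 17]. The change often concerns only one group of users, one topic or one part of the feature space. Most instances in both windows then have nothing to do with it.

Liu, Lu, Liu and Zhang [15] identified this as a main weakness of drift detectors: the evidence from a drifting region is diluted by the stable regions. Their method, NN-DVI, responds by accumulating discrepancies over nearest-neighbor regions. They also point to a second kind of dilution, which occurs when one window contains a mixture of concepts. Their work leads to two questions.

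1) Suppose that a drift could be detected with $m$ instances per window if it were observed alone. If it occupies a known region of mass $a$, then $O(m/a)$ instances suffice. How many are needed when the region is unknown? If the region can be arbitrarily complicated, it is not clear that any bound exists.

2) Suppose that the two concepts are mixed within the windows. A detector designed for pure windows may fail completely on mixed ones. Can it always be repaired, and at what cost?

This paper answers both questions for arbitrary classes of drifts, under independent sampling. Table 1 gives the results.

**Table 1.** Order of the worst-case window size after dilution, over all drift classes detectable with window size $m$. The upper bounds hold for $a\le1/2$. The matching lower bounds also require $m\ge96$ and $v\ge2$.

| Stable background | Window size |
|---|---|
| Unknown mixture of the two concepts | $m/a^2$ |
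| Arbitrary, with known law and weight | $m^2/a^2$ |
| Arbitrary and unknown | $m^3a^{-2}\log(1/a)$ |
| Outside an unknown region, from a family of VC dimension $v$ | $\frac ma\min\{v\log\frac ma,\ \frac{m^2}a\log\frac1a\}$ |

Three consequences follow.

— Stable regions cannot hide a detectable drift. They raise the window size at most polynomially, however complicated the drifting region is.

— Scanning candidate regions with a multiple-testing correction is worst-case optimal up to an explicit region complexity. Beyond it, a detector that never searches for the region is worst-case optimal.

— Mixing the two concepts in fixed, different proportions costs only a constant factor, for every distribution-free two-sample problem.

Section 2 defines the problem and discusses earlier work, and Section 3 lists the tools. Section 4 constructs the detectors. Section 5 proves the lower bounds, including one for Euclidean balls. Section 6 concludes.

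## 2. Literature Review

### 2.1. Problem Description: Drift Classes and Dilution

Let $\mathcal X$ be a measurable space. An instance may include a class label. A *drift class* $\mathcal C$ is a nonempty set of ordered pairs $(P,Q)$ of probability measures on $\mathcal X$. The two windows are independent, and the instances in each window are i.i.d.

**Definition 1.** (*Detector*) A detector with window size $n$ is a measurable function $\varphi:\mathcal X^n\times\mathcal X^n\to[0,1]$, which gives the probability of an alarm. Write $\varphi(P,Q)=\int\varphi\,dP^n\,dQ^n$. It *detects $\mathcal C$ with error $\eta$* if
$$\varphi(W,W)\le\eta\ \text{ for every distribution }W,\qquad \varphi(P,Q)\ge1-\eta\ \text{ for every }(P,Q)\in\mathcal C .$$
The smallest window size that allows error $1/3$ is denoted by $n(\mathcal C)$.

**Definition 2.** (*Dilution*) The dilution of $(P,Q)$ with background distribution $R$ and weight $b$ is the pair
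$$P'=bP+(1-b)R,\qquad Q'=bQ+(1-b)R. \tag{1}$$
As $(P,Q)$ ranges over $\mathcal C$, we obtain four classes of pairs $(P',Q')$.

— $\mathcal C_a^{\rm any}$: the weight is any $b\in[a,1]$, and $R$ is arbitrary.

— $\mathcal C_a^{\mathcal S}$: in addition, some region $S$ in a given family $\mathcal S$ has $P(S)=Q(S)=1$ and $R(S)=0$.

— $\mathcal C_a^{R}$: the weight is $b=a$, and $R$ is one given distribution.

— $\mathcal C_a^{\rm mix}$: the weight is any $b\in[a,1]$, and $R$ is any convex combination of $P$ and $Q$.

The class $\mathcal C_a^{\mathcal S}$ describes regional drift. Nothing changes outside a region of mass at least $a$, and the conditional distributions inside it form a pair in $\mathcal C$. The class $\mathcal C_a^{\rm mix}$ describes gradual drift and noisy window labels. The new concept has proportions $s$ and $t$ in the two windows, and only $t-s\ge a$ is known.

For measurability, every region family $\mathcal S$ is assumed to have a countable subfamily $\mathcal S_0$ of which each member of $\mathcal S$ is a pointwise limit. Finite families and closed Euclidean balls qualify.

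**Example 1.** Calibrate NN-DVI [15] by an exact permutation test at level at most $1/3$, with window size $m$. Let $\mathcal C$ contain all pairs on which it raises an alarm with probability at least $2/3$. Then $n(\mathcal C)\le m$, and every upper bound in Table 1 applies. No explicit description of $\mathcal C$ is needed.

### 2.2. Detection of Regional Differences

Kifer, Ben-David and Gehrke [14] use VC theory to detect a change in the mass of a set from a given family. Optimal tests for spatially localized differences are given by Rohde [21] and by Green, Balakrishnan and Tibshirani [10]. Diakonikolas, Kane and Liu [9] treat discrepancies accumulated over disjoint axis-aligned rectangles. These works specify the form of the difference. Here the mass of the region does not change, and the drift inside it can be anything that some detector finds.

### 2.3. Testing in the Presence of Noise

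The lower bound for closeness testing on $K$ points uses a shared background of heavy elements. This raises the sample size from order $K^{1/2}$ to order $K^{2/3}$ [6], an exponent of $4/3$ in our terms. Aliakbarpour, Kumar and Rubinfeld [1] and Black and Ye [2] study discrete testing problems under mixture noise. Vallinayagam, Pensia and Jog [22] show that contamination can cause polynomial jumps in the sample complexity of testing two simple hypotheses. General reductions are known between adaptive and oblivious contamination [3], and from agnostic to realizable learning [12]. To our knowledge, none of this work determines the cost of dilution for arbitrary composite two-sample problems.

Several ingredients of our proofs come from elsewhere. Section 4.1 combines the hybrid argument [23] with the idea of producing a list and then validating it [7, 12]. Section 4.2 is a standard covering argument. Section 4.3 uses unbiased noise correction, as in learning with noisy labels [20].

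Section 4.4 smooths a statistic by reverse hypercontractivity [18]. Liu, van Handel and Verdú [16] introduced such smoothing for converse bounds, including the comparison of a fixed operator with a semigroup that depends on the unknown distribution. Nagda and Wein [19] use reverse hypercontractivity to strengthen tests in Gaussian models. Our passage from subsampling to noise is analogous to transfers from erasure channels to symmetric channels in coding theory [11].

## 3. Preliminary

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We use three elementary facts without further comment:

— A majority vote reduces error $1/3$ to error $\eta$ at the cost of a factor $O(\log(1/\eta))$ in window size.

— A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$.

— $\log(1+tx)\ge t\log(1+x)$ for $0\le t\le1$ and $x\ge0$.

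**Fact 1.** [4] (*Traces and Nets*) Consider a countable family of sets with VC dimension at most $v$, where $v\ge1$. It has at most $(eN/v)^v$ traces on $N\ge v$ points. For any distribution and $\tau\le1/2$, a sample of $\lceil C(v/\tau)\log(1/\tau)\rceil$ points meets every member of measure greater than $\tau$, with probability at least $9/10$.

**Fact 2.** [13] (*Second Moment Bound*) Let $U$ be a distribution on a finite space. Let $f\ge-1$ be a random function with $\int f\,dU=0$, and let $f'$ be an independent copy. If window size $n$ suffices to detect all the pairs $(U,(1+f)U)$ with error $1/3$, then
$$\mathbf E\Big(1+\int ff'\,dU\Big)^n-1\ge\frac49 .$$

Indeed, the left side is the variance under $U^n$ of the averaged likelihood ratio of the second window. This ratio has covariance at least $1/3$ with the detector, whose standard deviation is at most $1/2$.

**Fact 3.** [18, Corollary 1.11] (*Reverse Hypercontractivity*) Let $\mu$ be a product probability measure on a finite product space. Let $\mathcal Nh$ be the average of $h$ when each coordinate is independently kept with probability $1/4$, and otherwise redrawn from its marginal. For every $h>0$,
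$$\int\frac{d\mu}{\mathcal Nh}\le\Big(\int\sqrt h\,d\mu\Big)^{-2}.$$

This is the cited inequality with exponents $1/2$ and $-1$. Such inequalities originate with Borell [5].

## 4. Detection of Diluted Drift

Throughout this section, $\mathcal C$ is any drift class with $n(\mathcal C)\le m$. Each construction starts from a detector for $\mathcal C$ and uses no other information about the class.

### 4.1. An Unknown Background

A detector with all but one input fixed becomes a function of a single instance. The background cancels when the means of such a function are compared between the windows. The difficulty is that the fixed inputs must themselves be free of background.

**Definition 3.** (*Witness*) Let $\varphi$ detect $\mathcal C$ with window size $m$ and error $1/3$. For $1\le j\le m$, $x\in\mathcal X^{2m-j}$ and $y\in\mathcal X^{j-1}$, define
$$u_{j,x,y}(z)=\varphi\big(x_1,\dots,x_m;\ y_1,\dots,y_{j-1},z,x_{m+1},\dots,x_{2m-j}\big).$$

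**Lemma 1.** *For every $(P,Q)\in\mathcal C$ there is a $j$ such that, for independent $x\sim P^{2m-j}$ and $y\sim Q^{j-1}$,*
$$\Pr\Big[\int u_{j,x,y}\,d(Q-P)\ge\frac1{6m}\Big]\ge\frac1{6m}.$$

**Proof.** Let $h_j$ be the mean of $\varphi$ when the first $j$ inputs of its second window follow $Q$ and all other inputs follow $P$. Then $h_m-h_0=\varphi(P,Q)-\varphi(P,P)\ge1/3$. Hence some $j$ has $h_j-h_{j-1}\ge1/(3m)$. This difference is the mean of $\int u_{j,x,y}\,d(Q-P)$. That variable is at most $1$, so its mean is at most $1/(6m)$ plus the stated probability. ∎

**Algorithm 1: Detection from a list of witnesses**

Put $L=\lceil16m/a\rceil$, $M=36m(24/a)^{4m}$ and $N=\lceil288m^2a^{-2}\log(20M)\rceil$.

1. Take $36m$ disjoint blocks of $L$ instances from each window, and pair the blocks.
2. For each pair and each $j$, list every $u_{j,x,y}$ for which $x$ is a subsequence of the first block and $y$ is a subsequence of the second.
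3. Take fresh instances $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ from the two windows.
4. Raise an alarm if some listed $u$ has $N^{-1}\sum_i\big(u(Y_i)-u(X_i)\big)\ge a/(12m)$.

**Theorem 1.** (*Cubic Law*) *For $0<a\le1/2$,*
$$n(\mathcal C_a^{\rm any})\le C\,\frac{m^3}{a^2}\log\frac1a .$$

**Proof.** A block has at most $(eL/2m)^{2m}\le(24/a)^{2m}$ subsequences of length at most $2m$. The length of $y$ determines $j$, so the list has at most $M$ entries. The window size is $36mL+N$, which obeys the stated bound.

Condition on the list, and put $t=a/(12m)$. By Hoeffding's inequality, each average in step 4 exceeds its mean by $t$ or more with probability at most $e^{-Nt^2/2}\le1/(20M)$. The same bound holds for the lower tail. Without drift all the means are zero, so the false alarm probability is at most $1/20$.

Now suppose that (1) holds with $b\ge a$. Call an instance *clean* if it comes from the $P$ or $Q$ component. The number of clean instances in a block is binomial with mean at least $16m$. Both blocks of a pair therefore contain at least $2m$ clean instances with probability at least $1/2$.

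Given their positions, the clean instances are independent, with laws $P$ and $Q$. By Lemma 1, each pair of blocks contributes a witness with $\int u\,d(Q-P)\ge1/(6m)$ with probability at least $1/(12m)$. All pairs fail with probability at most $e^{-3}<1/20$. Such a witness satisfies
$$\int u\,d(Q'-P')=b\int u\,d(Q-P)\ge2t,$$
so it triggers the alarm except with probability at most $1/20$. ∎

### 4.2. A Region of Bounded Complexity

When the regions are simple, it is cheaper to try a cover of them.

**Theorem 2.** *If $\mathcal S$ has VC dimension at most $v$, where $v\ge1$, and $0<a\le1/2$, then*
$$n(\mathcal C_a^{\mathcal S})\le C\,\frac ma\,v\log\frac ma .$$

**Proof.** Let $\varphi$ detect $\mathcal C$ with error $1/20$ and window size $m_1\le Cm$. Put $L=\lceil80m_1/a\rceil$ and $\tau=1/(20L)$.

A pair of blocks of $L$ instances, one from each window, *votes* on a set $S'$ as follows. If each block has at least $m_1$ instances in $S'$, run $\varphi$ on the first $m_1$ such instances from each. Otherwise vote no. Without drift, the selected instances have a common law, so a yes has probability at most $1/20$.

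Under a drift with region $S$, the instances in $S$ have laws $P$ and $Q$. Each block has too few of them with probability at most $1/20$. So $S$ receives a yes with probability at least $17/20$.

Let $W=(P'+Q')/2$. If $W(S\triangle S')\le\tau$, the two blocks meet $S\triangle S'$ with probability at most $2L\tau=1/10$. Hence $S'$ receives a yes with probability at least $3/4$.

The detector first draws $N_0=\lceil C(v/\tau)\log(1/\tau)\rceil$ instances from $W$, choosing each window by a fair coin. It lists one member of $\mathcal S_0$ for each trace on this sample. The list has at most $M=(eN_0/v)^v$ entries, and $\log M\le Cv\log(m/a)$. Some listed set has the same trace as $S$. Apply Fact 1 to $\{S\triangle S':S'\in\mathcal S_0\}$, which has VC dimension at most $v$. With probability at least $9/10$, this listed set has $W(S\triangle S')\le\tau$.

Finally, let $t=\lceil8\log(10M)\rceil$ fresh pairs of blocks vote on every listed set. Raise an alarm if some set receives at least $t/2$ yes votes. Hoeffding's inequality bounds the false alarm probability by $Me^{-t/8}\le1/10$, and the miss probability by $1/10+e^{-t/8}\le1/5$. The window size is $N_0+tL$. ∎

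### 4.3. A Known Background

A known background can be subtracted from each input of the original detector.

**Theorem 3.** (*Quadratic Law*) *For every distribution $R$ and $0<a\le1$,*
$$n(\mathcal C_a^R)\le C\,m^2/a^2 .$$

**Proof.** Let $\varphi$ detect $\mathcal C$ with error $1/20$ and window size $m_1\le Cm$. Put $L=\lceil100m_1/a^2\rceil$. To a block $z_1,\dots,z_L$ associate the signed measure
$$\nu=\frac1a\Big(\frac1L\sum_{i=1}^L\delta_{z_i}-(1-a)R\Big).$$
To $2m_1$ disjoint blocks associate $Z=\int\varphi\,d\nu_1\cdots d\nu_{2m_1}$.

Compute $Z^{(1)}$ from $m_1$ blocks of the first window followed by $m_1$ blocks of the second. Compute $Z^{(0)}$ from $2m_1$ further blocks of the first window. Raise an alarm if $Z^{(1)}>1/2\ge Z^{(0)}$. The window size is $3m_1L$. Without drift the two statistics are i.i.d., so the false alarm probability is at most $1/4$.

Under drift, block $j$ is drawn from $\mu_j'=a\mu_j+(1-a)R$, where $\mu_j\in\{P,Q\}$. The errors $\xi_j=\nu_j-\mu_j$ are independent and centered. For every bounded $g$,
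$$\mathbf E\Big(\int g\,d\xi_j\Big)^2\le\frac1{a^2L}\int g^2\,d\mu_j'. \tag{2}$$
Expand $Z=\sum_JZ_J$ over the subsets $J$ of blocks, where $Z_J=\int\varphi\prod_{j\in J}d\xi_j\prod_{j\notin J}d\mu_j$. Distinct terms are orthogonal, and $Z_\emptyset=\mathbf EZ$.

Apply (2) to one index of $J$ at a time, conditionally on the other blocks. Since $0\le\varphi\le1$, this gives $\mathbf EZ_J^2\le(a^2L)^{-|J|}$. Therefore
$$\mathbf{Var}\,Z\le\Big(1+\frac1{a^2L}\Big)^{2m_1}-1\le e^{1/50}-1<\frac1{40}.$$
Moreover, $\mathbf EZ^{(1)}=\varphi(P,Q)\ge19/20$ and $\mathbf EZ^{(0)}=\varphi(P,P)\le1/20$. By Chebyshev's inequality, each statistic falls on the wrong side of $1/2$ with probability less than $1/6$. ∎

### 4.4. Windows that Contain Both Concepts

To obtain a linear bound, we avoid controlling a variance under drift. We build a statistic with a large mean under drift and a small second moment under random labels. We then square it and smooth it.

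For $g\in[-1,1]^n$, let $\mu_g$ be the product measure on $\{-1,1\}^n$ with mean $g$. Define
$$Th(y)=\int h\,d\mu_{y/7}.$$
The operator $T$ preserves means under the uniform measure $\mu_0$.

**Lemma 2.** *For every $h>0$ and every $g\in[-1,1]^n$,*
$$\int\frac{d\mu_g}{Th}\le\Big(\int\sqrt h\,d\mu_{g/7}\Big)^{-2}.$$

**Proof.** Draw $Y\sim\mu_g$. Given $Y$, draw $Z\sim\mu_{(4Y-3g)/7}$, noting that this mean vector lies in $[-1,1]^n$. The marginal law of $Z$ is $\mu_{g/7}$.

Now keep each coordinate of $Z$ with probability $1/4$, and otherwise redraw it from its marginal. Given $Y$, the result has independent coordinates with mean
$$\frac14\cdot\frac{4Y-3g}7+\frac34\cdot\frac g7=\frac Y7 .$$
Thus $Th(Y)=\mathbf E[\mathcal Nh(Z)\mid Y]$, where $\mathcal N$ is the operator of Fact 3 for $\mu_{g/7}$. Jensen's inequality gives $\mathbf E[1/Th(Y)]\le\mathbf E[1/\mathcal Nh(Z)]$, and Fact 3 completes the proof. ∎

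Let $\varphi$ detect $\mathcal C$ with error $\eta=1/1000$ and window size $m_1\le Cm$.

**Algorithm 2: Detection from mixed windows**

Put $\lambda=a^2/800$, $N=\lceil8m_1/(\eta\lambda)\rceil$, $I_1=\{1,\dots,N\}$ and $I_2=\{N+1,\dots,2N\}$.

1. Draw independent fair signs $y_1,\dots,y_{2N}$. Let $x_i$ be the $i$th instance of the first window if $y_i=-1$, and of the second window otherwise.
2. For marks $\omega\in\{0,1\}^{2N}$, let $F_x(\omega)$ be the value of $\varphi$ on the first $m_1$ marked instances of $I_1$ and the first $m_1$ marked instances of $I_2$. Put $F_x(\omega)=0$ if either part has too few marks.
3. Expand $F_x$ in the orthonormal basis for independent Bernoulli($\lambda$) marks:
$$F_x(\omega)=\sum_{J}c_J\prod_{i\in J}\frac{\omega_i-\lambda}{\sqrt{\lambda(1-\lambda)}}. \tag{3}$$
4. Form the vector of polynomials $G=(G_{j,l})_{j,l\ge0}$ and the function $h$ given by
$$G_{j,l}(z)=\sum_{|J\cap I_1|=j,\ |J\cap I_2|=l}c_J\prod_{i\in J}z_i,\qquad h(z)=\eta+\|G(z)\|_2^2 .$$
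5. Raise an alarm if $Th(y)\ge3\int h\,d\mu_0$.

Keeping the degrees separate in step 4 removes the need to know the mixing proportions.

**Theorem 4.** (*Linear Law*) *For $0<a\le1$,*
$$n(\mathcal C_a^{\rm mix})\le C\,m/a^2 .$$

**Proof.** Algorithm 2 has window size $2N\le Cm/a^2$. The function $h$ is determined by $x$. Without drift, $y$ is uniform and independent of $x$. Markov's inequality then bounds the false alarm probability by $1/3$.

Now let $(P',Q')\in\mathcal C_a^{\rm mix}$ come from $(P,Q)\in\mathcal C$ with weight $b\ge a$. Put $W=(P'+Q')/2$, and define $f:\mathcal X\to[-1,1]$ by $fW=(Q'-P')/2$. Then $x\sim W^{2N}$. Given $x$, we have $y\sim\mu_g$ with $g_i=f(x_i)$.

We have $W=P+w(Q-P)$ for some $w\in[0,1]$, and $fW=b(Q-P)/2$. Hence
$$P=(1+\beta_1f)W,\qquad Q=(1+\beta_2f)W, \tag{4}$$
where $\beta_1=-2w/b$ and $\beta_2=2(1-w)/b$. Both coefficients have absolute value at most $2/a$.

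*The threshold is small.* Under Bernoulli($\lambda$) marks independent of $x$, the marked instances are i.i.d. from $W$. Thus $\mathbf E_xc_\emptyset\le\varphi(W,W)\le\eta$, and $c_\emptyset\ge0$. Parseval's identity and $F_x^2\le F_x$ give
$$\int h\,d\mu_0=\eta+\sum_Jc_J^2\le\eta+c_\emptyset. \tag{5}$$

*The mean of $\sqrt h$ is large.* For the analysis only, mark each $i\in I_j$ independently with probability $\lambda(1+\beta_jg_i)$, for $j=1,2$. By (4), this number lies in $[0,3\lambda/a]\subset[0,1]$ almost surely. Let $\psi(x)$ be the conditional mean of $F_x$ under these marks.

After averaging over $x$, the marks are i.i.d. Bernoulli($\lambda$). Given the marks, the marked instances are independent, with law $P$ in $I_1$ and law $Q$ in $I_2$. Each part has too few marks with probability at most $4/(N\lambda)\le\eta/2$. Therefore $\mathbf E_x\psi(x)\ge1-2\eta$.

Put $\gamma=\sqrt{\lambda/(1-\lambda)}\le a/28$. Taking conditional means in (3) gives
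$$\psi(x)=\sum_{j,l}(7\gamma\beta_1)^j(7\gamma\beta_2)^l\,G_{j,l}(g/7).$$
Both bases have absolute value at most $1/2$. The Cauchy–Schwarz inequality therefore gives $\psi(x)\le\frac43\|G(g/7)\|_2$. Since $G$ is affine in each coordinate, $G(g/7)=\int G\,d\mu_{g/7}$. It follows that
$$\int\sqrt h\,d\mu_{g/7}\ge\int\|G\|_2\,d\mu_{g/7}\ge\|G(g/7)\|_2\ge\tfrac34\psi(x). \tag{6}$$

*The alarm is raised.* By Markov's inequality, both $c_\emptyset\le10\eta$ and $\psi(x)\ge2/3$ hold except with probability at most $1/10+6\eta$. For such $x$, (5) shows that the threshold is at most $33\eta$. Lemma 2 and (6) give $\mathbf E[1/Th(y)\mid x]\le4$, so
$$\Pr[Th(y)<33\eta\mid x]\le132\eta .$$
The miss probability is at most $1/10+138\eta<1/3$. ∎

## 5. Optimality of the Window Sizes

Throughout this section, $m\ge96$, $0<a\le1/2$ and
$$B=\frac{m^2}{a}\log\frac1a .$$

### 5.1. A Drift with a Hidden Key

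In the following construction, undiluted instances reveal a key that says where to look for the drift. The background hides the key, and it also adds noise at the place where the drift appears. These two costs multiply.

Put $q=\lceil1/a\rceil\le2/a$. Let $p$ be the power of two with
$$\frac m{96a}<p\le\frac m{48a}.$$
Then $p>1/a\ge2$ and $\log p\ge\frac18\log(m/a)$.

Fix an integer $k$ with $1\le k\le m/96$. A Hamming ball of radius $k/8$ in $[q]^k$ has at most $2^{0.55k}q^{k/8}\le q^{3k/4}$ elements. Greedy selection thus gives a code $\Theta\subset[q]^k$ with $|\Theta|\ge q^{k/4}$ and pairwise distances greater than $k/8$.

Let $V$ be a finite set, and let $\mathcal A$ be a nonempty family of subsets of $V$, each of size $|V|/p$.

**Definition 4.** (*Hidden-Key Class*) The feature space is the disjoint union
$$\mathcal X=\{*,\circ\}\ \sqcup\ \big([k]\times[q]\big)\ \sqcup\ \big(V\times\{-1,1\}^\Theta\big).$$
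The second part consists of *key points*, and the third of *signal points*. The distribution $U$ spreads mass $1/4$ uniformly over each of these two parts. Its remaining masses are
$$U(*)=a-\frac1{4q}-\frac1{4p},\qquad U(\circ)=\frac12-U(*),$$
which are nonnegative. For $\theta\in\Theta$ and $A\in\mathcal A$, define the region
$$S_{\theta,A}=\{*\}\cup\{(i,\theta_i):i\le k\}\cup\big(A\times\{-1,1\}^\Theta\big).$$
Let $f_{\theta,A}(z,\xi)=\mathbf 1_A(z)\,\xi_\theta$ on signal points, and let $f_{\theta,A}=0$ elsewhere. The class $\mathcal C$ consists of the pairs
$$P=U(\cdot\mid S_{\theta,A}),\qquad Q=(1+f_{\theta,A})P,$$
and $\mathcal S$ consists of the regions $S_{\theta,A}$.

**Lemma 3.** *The hidden-key class has $n(\mathcal C)\le m$. Let $A,A'$ be independent and uniform in $\mathcal A$, and put $\rho=|A\cap A'|/|V|$. Then $n=n(\mathcal C_a^{\mathcal S})$ satisfies*
$$\mathbf E\,e^{n\rho/4}-1\ge\tfrac49\,q^{k/4}. \tag{7}$$

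**Proof.** Put $\ell=\lfloor m/2\rfloor\ge m/3$. From the first $\ell$ instances of the first window, choose a codeword $\hat\theta$ that agrees with all observed key points. If there is none, use a fixed codeword. Let $E$ be the set of signal points with $\xi_{\hat\theta}=-1$.

Raise an alarm if the next $\ell$ instances of the first window meet $E$ and the first $\ell$ instances of the second window do not. Without drift, the conditional alarm probability has the form $t(1-t)\le1/4$.

Under $P$, each key point $(i,\theta_i)$ has probability $1/(4kqa)\ge1/(8k)$. It is unobserved with probability at most $e^{-m/(24k)}\le e^{-4}$. More than $k/8$ coordinates are therefore unobserved with probability at most $8e^{-4}<1/6$. Otherwise the distance of the code forces $\hat\theta=\theta$.

In that case $Q(E)=0$ and $P(E)=1/(8pa)\ge6/m$. The alarm then fails with probability at most $e^{-2}<1/6$. This proves $n(\mathcal C)\le m$.

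Each region has $U$-mass exactly $a$. Diluting with weight $a$ and background $R=U(\cdot\mid\mathcal X\setminus S_{\theta,A})$ gives the pair $(U,(1+f_{\theta,A})U)$. Furthermore,
$$\int f_{\theta,A}f_{\theta',A'}\,dU=\mathbf 1\{\theta=\theta'\}\,\frac{|A\cap A'|}{4|V|}.$$
Apply Fact 2 with $\theta$ and $A$ independent and uniform. It gives $|\Theta|^{-1}\big(\mathbf E(1+\rho/4)^n-1\big)\ge4/9$, which implies (7). ∎

**Remark.** The first window has the same law $U$ in all these diluted pairs. The resulting lower bounds therefore hold even if the reference distribution and the weight are known exactly.

### 5.2. Unknown Regions

**Theorem 5.** *For every integer $v\ge2$, there are a drift class $\mathcal C$ on a finite space with $n(\mathcal C)\le m$, and a family $\mathcal S$ of VC dimension at most $v$, such that*
$$n(\mathcal C_a^{\mathcal S})\ge c\,\frac ma\min\Big\{v\log\frac ma,\ B\Big\}.$$

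**Proof.** Take $r=\lfloor v/2\rfloor$ and $k=\min\{r,\lfloor m/96\rfloor\}$. Let $V=\mathbb F_p^r\times\mathbb F_p$, where $\mathbb F_p$ is the field with $p$ elements. Let $\mathcal A$ consist of the graphs $A_\sigma=\{(z,\sigma\cdot z):z\in\mathbb F_p^r\}$, for $\sigma\in\mathbb F_p^r$.

A set shattered by $\mathcal S$ contains neither $*$ nor $\circ$, and has at most one key point for each $i\le k$. Membership of a signal point is an affine equation in $\sigma$. Suppose that $t$ signal points are shattered. Imposing their equations one by one gives a strictly decreasing chain of $t+1$ nonempty affine subspaces of $\mathbb F_p^r$. Hence $t\le r$, and the VC dimension is at most $k+r\le v$.

Here $\rho=1/p$ with probability $p^{-r}$, and $\rho=1/p^2$ otherwise. So (7) gives
$$\big(e^{n/(4p^2)}-1\big)+p^{-r}\big(e^{n/(4p)}-1\big)\ge\tfrac49q^{k/4}.$$
One of the two terms is at least $\frac29q^{k/4}$. Taking logarithms in either case yields
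$$n\ge\tfrac29\min\{p^2k\log q,\ pr\log p\}.$$
The second entry is at least $c(m/a)v\log(m/a)$. If $k=r$, so is the first, because $p\ge\log p$. If $k=\lfloor m/96\rfloor$, the first entry is at least $c(m/a)B$. ∎

The cubic cost also occurs for Euclidean balls, the regions that motivate [15], once the dimension is at least $B$.

**Theorem 6.** *Let $\mathcal S$ be the family of closed balls in $\mathbb R^d$, where $d\ge6$. There is a drift class $\mathcal C$ on $\mathbb R^d$ with $n(\mathcal C)\le m$ and*
$$n(\mathcal C_a^{\mathcal S})\ge c\,\frac ma\,d\log\Big(1+\frac Bd\Big).$$

**Proof.** Take $r=\lfloor(d-2)/4\rfloor\ge d/9$ and $k=\min\{r,\lfloor m/96\rfloor\}$. Let $V=[r]\times[p]$. Let $\mathcal A$ consist of the sets $\{(i,\sigma_i):i\le r\}$, for $\sigma\in[p]^r$.

Ignoring $\xi$, the space consists of $k+r+1$ groups of symbols, one of which is $\{*,\circ\}$. Each region selects one symbol from every group. Assign mutually orthogonal planes of $\mathbb R^d$ to the groups, and map the symbols of each group to distinct unit vectors in its plane.

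Let $w$ be the sum of the vectors selected by a region. A symbol vector $z$ has $\|z-w\|^2=1+\|w\|^2-2\langle z,w\rangle$. Here $\langle z,w\rangle=1$ if $z$ is selected, and $\langle z,w\rangle<1$ otherwise. A ball centered at $w$ therefore strictly separates the selected symbols from the others.

There are finitely many regions. We can thus replace each signal symbol by distinct nearby points, one for each $\xi$, without changing any membership. The detector of Lemma 3 extends to $\mathbb R^d$ by treating all other points as $\circ$.

Now $rp\rho$ is binomial with parameters $r$ and $1/p$. By (7),
$$1+\tfrac49q^{k/4}\le\mathbf E\,e^{n\rho/4}\le\exp\Big(\frac rp\big(e^{n/(4rp)}-1\big)\Big).$$
Consequently,
$$n\ge4rp\log\Big(1+\frac{pk\log q}{9r}\Big).$$
If $k=\lfloor m/96\rfloor$, the fraction is at least $cB/d$. If $k=r$, the logarithm is at least $c\log(m/a)$. This in turn is at least $c\log(1+B/d)$, since $B\le(m/a)^2$. ∎

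**Remark.** Balls in $\mathbb R^d$ have VC dimension $d+1$. Theorem 6 therefore matches Theorems 1 and 2 up to a constant when $d\le B^{0.9}$ or $d\ge B$. Between these ranges, a factor of at most $O(\log(m/a))$ remains.

### 5.3. Known Backgrounds and Mixed Windows

**Theorem 7.** *There are drift classes $\mathcal C,\mathcal D$ on $\{0,1\}$, both detectable with window size $m$, and a distribution $R$ such that*
$$n(\mathcal C_a^R)\ge c\,m^2/a^2,\qquad n(\mathcal D_a^{\rm mix})\ge c\,m/a^2 .$$

**Proof.** Suppose that the windows are Bernoulli($t$) and Bernoulli($t+\delta$), with $1/4\le t\le1/2$. By Fact 2, detection requires $n\ge c/\delta^2$.

Let $\mathcal C$ consist of the pair with $P=\mathrm{Bernoulli}(0)$ and $Q=\mathrm{Bernoulli}(2/m)$. Raise an alarm if the second window contains a $1$ and the first does not. The false alarm probability is at most $1/4$, and the miss probability is at most $e^{-2}$. Dilution with $R=\mathrm{Bernoulli}(1/2)$ gives $t=(1-a)/2$ and $\delta=2a/m$.

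Let $\mathcal D$ consist of the pair with $P=\mathrm{Bernoulli}(1/2)$ and $Q=\mathrm{Bernoulli}(1/2+\varepsilon)$, where $\varepsilon=\sqrt{6/m}$. Raise an alarm if the second sample mean exceeds the first by at least $\varepsilon/2$. Chebyshev's inequality bounds both errors by $2/(m\varepsilon^2)=1/3$. Dilution with $R=P$ and weight $a$ gives $t=1/2$ and $\delta=a\varepsilon$. ∎

**Corollary 1.** *Let $m\ge96$, $0<a\le1/2$ and $v\ge2$. Take suprema over all feature spaces, all $\mathcal C$ with $n(\mathcal C)\le m$, all $R$, and all $\mathcal S$ of VC dimension at most $v$. Then, up to absolute constants,*
$$\sup n(\mathcal C_a^{\rm mix})\asymp\frac m{a^2},\qquad \sup n(\mathcal C_a^{R})\asymp\frac{m^2}{a^2},\qquad \sup n(\mathcal C_a^{\rm any})\asymp\frac{m^3}{a^2}\log\frac1a,$$
$$\sup n(\mathcal C_a^{\mathcal S})\asymp\frac ma\min\Big\{v\log\frac ma,\ \frac{m^2}a\log\frac1a\Big\}.$$

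**Proof.** The first two statements follow from Theorems 3, 4 and 7. Since $\mathcal C_a^{\mathcal S}\subset\mathcal C_a^{\rm any}$, the last follows from Theorems 1, 2 and 5. The third follows from Theorem 1 and from Theorem 5 with $v\ge B$. ∎

**Remark.** For unrestricted regions, the stability of the background cannot be dropped. Let an instance be $(x,i,z)\in\{0,1\}\times[N]\times\{-1,1\}$, with $(i,z)$ uniform. For an unknown $s\in\{-1,1\}^N$, put $S=\{z=s_i\}$. In the first window let $x=0$ on $S$ and $x=1$ outside it, and reverse these values in the second window.

The region has mass $1/2$, and the drift inside it is detectable with one instance per window. Yet for uniform $s$, the data have the same law as two uniform windows unless some index $i$ repeats. A repeat has probability at most $2n^2/N$. Detection therefore needs $n\ge\sqrt{N/6}$, and $N$ is arbitrary.

## 6. Conclusions and Further Work

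This paper has determined the worst-case cost of the two kinds of dilution described in [15]. For a fixed drift weight of at most $1/2$, the required window grows linearly in its undiluted size when the two concepts are mixed. It grows quadratically with a known background and cubically with an unknown one. For regional drift, the cost increases with the VC dimension of the regions until it reaches the cubic bound.

Several questions remain open. The lower bounds use constructed drift classes, and particular classes may be much easier. Algorithms 1 and 2 take exponential time if implemented directly, so it would be useful to know which detectors can be converted efficiently. We have not determined the sharp dependence on $1-a$ when $a$ is close to $1$, or removed the logarithmic gap for balls in intermediate dimensions. Finally, all our results assume independent instances, and streams with temporal dependence need a separate analysis.
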